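# The Price of Hidden Variances in Variance-Adaptive Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-adaptive bandit algorithms exploit low noise without being told the noise levels. For $d$-dimensional linear bandits with total noise variance $\Lambda$, Kim, Yang and Jun (2022) proved a regret bound of $\tilde O(d^{1.5}\sqrt\Lambda+d^2)$. Zhao et al. (2023) lowered it to $\tilde O(d\sqrt\Lambda+d)$, the rate known for revealed variances, which suggests that hiding the variances costs nothing. We show that it costs a polynomial factor in $d$, and we determine this factor when at most $m$ rounds are noisy and $d\le m\le d^2$. A learner that is told which rounds were noisy has regret $O(m)$. If the learner is only promised the value of $m$, the minimax regret is $\tilde\Theta((dm)^{2/3})$. Without the promise, every algorithm with nontrivial worst-case regret suffers $\tilde\Omega(d\sqrt m)$, which is tight. At $m=d$ the three rates are $d$, $d^{4/3}$ and $d^{3/2}$. Our lower bounds use arm sets that are orthogonal to a posterior mean. Our upper bound combines the elliptical potential count lemma with a layered procedure that repairs noisy rewards.

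## 1 Introduction

Low noise makes learning easier, and a recurring question is how much of this benefit survives when the noise level is unknown. In multi-armed bandits, one can estimate the variance of each arm [3]. In linear bandits, the variance $\sigma_k^2$ may change in every round $k$, so the individual variances cannot be estimated.

It is nevertheless possible to adapt to their sum $\Lambda=\sum_{k=1}^K\sigma_k^2$. In dimension $d$, Zhang et al. [20] obtained regret $\tilde O(d^{4.5}\sqrt\Lambda+d^5)$. Kim, Yang and Jun [14] improved this to $\tilde O(d^{1.5}\sqrt\Lambda+d^2)$ and asked for the optimal rate. The algorithm SAVE of Zhao et al. [21] then achieved $\tilde O(d\sqrt\Lambda+d)$, which equals the bound known for revealed variances [23]. Finally, He and Gu [11] proved a lower bound of $\tilde\Omega(d\sqrt\Lambda)$ for every variance sequence with $\Lambda\gtrsim d^2$, even one that is announced in advance.

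Below $d^2$, however, the total variance is the wrong measure of difficulty for an informed learner. The count lemma behind the analysis of [14] limits how many rounds of *any subsequence* can bring a new direction. Suppose that at most $m$ rounds have nonzero variance. A learner who knows which rounds these are can count along the noiseless subsequence and obtain regret $O(m+d)$. With hidden variances, the best known bound is $\tilde O(d\sqrt m)$, which is larger by up to $\sqrt d$. Can variance-adaptive bounds be improved to match the informed learner?

In this paper, we show that they cannot, and we find how much improvement is possible. The table gives the optimal regret, up to logarithmic factors, for $d\le m\le d^2$ and a long horizon such as $K=d^3$.

| The learner | Regret | At $m=d$ | Upper bound | Lower bound |
|---|---|---|---|---|
| is told which rounds were noisy | $m$ | $d$ | Proposition 1 | [10], in dimension $\sqrt m$ |
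| is promised only the value of $m$ | $(dm)^{2/3}$ | $d^{4/3}$ | **Theorem 3** | **Theorem 2** |
| has no promise and must learn on every instance | $d\sqrt m$ | $d^{3/2}$ | [21] | **Theorem 1** |

The last row extends to arbitrary variance profiles (Corollary 1). Once $\Lambda\ge d$, no symmetric nondecreasing function of the variances, such as a trimmed sum, can improve on $d\sqrt\Lambda$ by more than logarithmic factors.

Both lower bounds come from one construction. Rare noisy rounds at unknown times look the same as a small amount of noise in every round, and such noise can conceal a signal. We offer only arms that are orthogonal to the posterior mean of the signal, which makes detecting the signal as hard as estimating it. Section 3 presents this construction and proves Theorem 1. Section 4 proves Theorems 2 and 3. For $m<d$ our upper and lower bounds do not match, as we discuss in the conclusion.

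**Related work.** The closest work is that of He and Gu [11], with which we compare in Appendix C. Jia et al. [13] prove lower bounds in terms of $\Lambda$ for general function classes. Zhao et al. [22] go below the total variance for simple regret with a fixed arm set. Compton and Schramm [9] study offline heteroscedastic regression. If $m$ rewards are corrupted arbitrarily, rather than by mean-zero noise, the cost is of order $dm$ [5, 12]. To our knowledge, neither the rate $(dm)^{2/3}$ nor the separations in the table were known.

Several ingredients come from earlier work. Kotekal and Kundu [16] use the fact that random variances can imitate a fixed noise distribution. Lattimore [18] showed that adaptive covariates can make a one-dimensional question about a linear model as hard as full estimation. Our safe-arm argument follows the logic of Lai and Robbins [17]. Our algorithm uses layers as in [4, 21], an online-to-confidence-set conversion [2], and multiplicative updates related to those of [7, 15]. It also uses the fact that a uniform sample leaves few rows with large leverage [8].

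## 2 Problem Definition

**Notations.** Let $\mathbb B^d$ be the Euclidean unit ball in $\mathbb R^d$, let $[N]=\{1,\dots,N\}$, and let $\|x\|_V^2=x^\top Vx$. We write $\mathrm{proj}_I$ for the projection onto an interval $I$, and $\mathrm{clip}_\gamma=\mathrm{proj}_{[-\gamma,\gamma]}$. The letter $c$ denotes a positive absolute constant that may change between occurrences. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $d$, $K$ and $1/\delta$.

**Linear bandits.** We use the model of [14]. An *instance* consists of a parameter $\theta^*\in\mathbb B^d$ and two rules:

- The first maps the history $(x_1,r_1,\dots,x_{k-1},r_{k-1})$ to a nonempty compact arm set $\mathcal X_k\subseteq\mathbb B^d$.
- The second maps the history and the chosen arm $x_k\in\mathcal X_k$ to a distribution on $[-\frac12,\frac12]$ with mean $x_k^\top\theta^*$. The reward $r_k$ is drawn from it, and $\sigma_k^2\le\frac14$ is its variance.

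Thus arm sets may be adaptive and variances may depend on the arm, as in the upper bounds of [14, 21]. The learner knows $d$ and $K$, may randomize, and observes the arm sets and its own rewards. Its regret is
$$\mathcal R^K=\sum_{k=1}^K\Big(\max_{x\in\mathcal X_k}x^\top\theta^*-x_k^\top\theta^*\Big),$$
and each summand lies in $[0,1]$.

**Noisy rounds.** Round $k$ is *noisy* if $\sigma_k>0$. Let $\mathcal I$ be the class of all instances. Let $\mathcal I_m$ be the class of instances that, under every algorithm, almost surely have at most $m$ noisy rounds. The following elementary bound is our benchmark.

**Proposition 1.** *Suppose the learner is told after each round whether it was noisy. Then a single algorithm has $\mathbb E\mathcal R^K=\tilde O(d\sqrt K)$ on $\mathcal I$ and, for every $m$, has $\mathbb E\mathcal R^K\le m+d+1$ on $\mathcal I_m$.*

*Proof.* Run OFUL [1] with failure probability $1/K$. Intersect its confidence ellipsoid with the hyperplanes $\{\theta:x_s^\top\theta=r_s\}$ of the past noiseless rounds. These hyperplanes contain $\theta^*$, so optimism and the regret analysis of OFUL are unaffected.

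Suppose all the ellipsoids contain $\theta^*$, and let $\theta_k$ be the optimistic parameter. If round $k$ has positive regret, then $x_k^\top(\theta_k-\theta^*)>0$. Hence $x_k$ is outside the span of the arms pulled in earlier noiseless rounds. At most $d$ noiseless rounds have this property. ∎

From now on, the variances are hidden.

## 3 Lower Bound for Variance-Adaptive Algorithms

In this section, we show that an algorithm that learns on every instance gains nothing when the noise is concentrated in few rounds. We first describe the *block* from which all our hard instances are built.

A block has integer parameters $t\ge1024$, $n\ge1$, $h\ge1$ and real parameters $a\in(0,\frac14]$, $p\in(0,1]$. We require
$$\xi:=\frac{p^2t}{a^2}\ \ge\ \max\Big\{16\ln(8n),\ \frac{20h}{t}\Big\}.\tag{1}$$
The block occupies $t$ coordinates. The prior $\Pi$ for its parameter $\vartheta\in\mathbb R^t$ is $N(0,a^2I/t)$ conditioned on $\|\vartheta\|_2\le2a$.

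For $|\mu|\le\frac12$, define a reward distribution $\nu_\mu$ with mean $\mu$ as follows. If $|\mu|\le p/2$, let
$$\nu_\mu(\{\pm\tfrac12\})=\frac p2\pm\mu,\qquad \nu_\mu(\{0\})=1-p.$$
Otherwise, let $\nu_\mu$ be the point mass at $\mu$. For $y\in\{0,\pm\frac12\}$ we then have
$$\nu_\mu(\{y\})\ \ge\ \nu_0(\{y\})\,\Big(1+\frac{4y\mu}{p}\Big)\mathbf 1\{|\mu|\le p/2\}.\tag{2}$$

Suppose the block has been pulled $i$ times, with arms $v_1,\dots,v_i\in\mathbb B^t$ and rewards $y_1,\dots,y_i\in\{0,\pm\frac12\}$. Define
$$W_i(\vartheta)=\prod_{s=1}^i\Big(1+\frac{4y_sv_s^\top\vartheta}{p}\Big)\mathbf 1\{|v_s^\top\vartheta|\le p/2\},\qquad Z_i=\int W_i\,d\Pi,\qquad g_i=2\sum_{s=1}^iy_sv_s.$$
Each factor of $W_i$ lies in $[0,2]$, and $Z_i>0$ because $W_i$ is positive near the origin. Let $\Pi_i$ be the probability measure $W_i\,d\Pi/Z_i$, and let $\bar\vartheta_i$ be its mean. The block now offers the arms
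$$\mathcal A_i=\{v\in\mathbb B^t:\ v^\top\bar\vartheta_i=0,\ v^\top g_i=0\}.$$
By convention, the zero vector always pays $0$ and does not count as a pull of a block.

The block is initially *open*. It closes permanently after $n$ pulls, after $h$ nonzero rewards, or after a reward outside $\{0,\pm\frac12\}$. A closed block offers no arms. The following lemma holds for every admissible sequence of pulls and rewards.

**Lemma 1.** (Concealment) *Let $1\le i\le n$. Suppose $v_s\in\mathcal A_{s-1}$ and $y_s\in\{0,\pm\frac12\}$ for all $s\le i$, and at most $h$ of the $y_s$ are nonzero. Then $Z_i\ge\frac78$, and*
$$\int W_i(\vartheta)\,\mathbf 1\Big\{\max_{v\in\mathcal A_{i-1}}v^\top\vartheta\ge\frac a4,\ \ v_i^\top\vartheta\le\frac a8\Big\}\,d\Pi(\vartheta)\ \ge\ \frac12 .$$

A single block yields our first main result.

**Theorem 1.** *Let $d\ge1025$ and $m\ge1$. Suppose an algorithm satisfies*
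$$\sup_{\mathcal I}\ \mathbb E\mathcal R^K<\frac{K}{640}\min\Big\{1,\frac d{\sqrt m}\Big\}.$$
*Then on some instance in $\mathcal I_m$ it has*
$$\mathbb E\mathcal R^K\ \ge\ c\,\min\Big\{d\sqrt m,\ m\sqrt{d/\ln d}\Big\}.$$

For $m\ge d$, this is at least $c\,d\sqrt{m/\ln d}$, which matches SAVE up to logarithmic factors. For $m\le d^2$, the hypothesis only asks for worst-case regret below $K/640$. Theorem 3 will show that the hypothesis cannot be dropped. Rescaling gives a statement about general variance profiles.

**Corollary 1.** *Let $d\ge1025$. Fix $\frac12\ge\bar\sigma_1\ge\dots\ge\bar\sigma_N>0$ with $\bar\Lambda:=\sum_i\bar\sigma_i^2\ge d$, and set $\bar\sigma_i=0$ for $i>N$. Suppose an algorithm has worst-case expected regret $o(K)$. Then for all large $K$ there is an instance on which, for every $i$, the $i$-th largest of $\sigma_1,\dots,\sigma_K$ is almost surely at most $\bar\sigma_i$, and*
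$$\mathbb E\mathcal R^K\ge c\,d\sqrt{\bar\Lambda}\,/\ln N.$$

**Properties of the block and implications for the regret.** The two constraints that define $\mathcal A_i$ have different roles. Orthogonality to $\bar\vartheta_i$ makes the next reward look like a draw from $\nu_0$, so the data never refute the presence of a signal. Orthogonality to $g_i$ limits how much the data reveal about $\vartheta$, so a good arm remains available. Hence, if the signal is present, the learner incurs regret for as long as the block is open. The next lemma makes this precise.

**Lemma 2.** *Consider instances, indexed by $\vartheta$, with the following properties.*

- *They share one rule for the arm sets. It offers the arms of a block while the block is open, and it may close the block early.*
- *A nonzero block arm $v$ pays according to $\nu_{v^\top\vartheta}$.*
- *Every other arm has mean at most $a/8$, and its reward distribution does not depend on $\vartheta$.*

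*Let $\mathbb Q$ be the law of the history when $\vartheta=0$. Then every algorithm satisfies*
$$\int\mathbb E_\vartheta[\mathcal R^K]\,d\Pi(\vartheta)\ \ge\ \frac a{16}\sum_{k=1}^K\mathbb Q(\text{the block is open at the start of round }k).$$

Lemmas 1 and 2 and Corollary 1 are proved in Appendix A.

### 3.1 Proof of Theorem 1

Let $t=d-1$, $\ \xi=20\max\{\ln(8md),\,m/t\}$ and $\kappa=\sqrt{t/\xi}$. Choose
$$a=\tfrac14\min\{1,\kappa\},\qquad p=a/\kappa,\qquad h=m,\qquad n=\lfloor m/(4p)\rfloor .$$
Then $p\le\frac14$, $\ p^2t/a^2=\xi$ and $1\le n\le md$, so (1) holds.

Let $u=\max\{1,m/d^2\}$. We have $\ln(8md)\le\ln(8d^3)+\ln u\le tu$ and $m/t\le\frac54tu$. Therefore $\xi\le25tu$, which gives
$$a\ge\tfrac1{20}\min\{1,d/\sqrt m\}.\tag{3}$$

Place a block on the last $t$ coordinates and let $\theta^*=(a/8,\vartheta)$. The arm set consists of a safe arm $(1,0,\dots,0)$, which always pays $a/8$, and the arms of the block while it is open.

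By (3) and the hypothesis, the expected regret on each of these instances is below $aK/32$. A block never reopens, so Lemma 2 implies
$$\mathbb Q(\text{the block is open at the start of round }K)\le\tfrac12.$$
Under $\mathbb Q$, the expected number of nonzero block rewards is at most $pn\le m/4$. Hence the block sees $m$ of them with probability at most $\frac14$. It follows that, with probability at least $\frac14$, the block closes because it is pulled $n$ times. Each pull costs $a/8$ when $\vartheta=0$, and $n\ge m/(8p)$. Thus
$$\mathbb E_{\mathbb Q}\mathcal R^K\ \ge\ \frac{an}{32}\ \ge\ \frac{m\kappa}{256}.\tag{4}$$

We now write $\mathbb Q$ as a mixture of instances in $\mathcal I_m$. For $S\subseteq[K]$, let $I_S$ be the instance with $\vartheta=0$, the same arm sets, and the following block rewards. A pull in round $k$ pays $\pm\frac12$ with equal probabilities if $k\in S$, and pays $0$ otherwise.

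Every noisy round of $I_S$ produces a nonzero block reward, and the block closes after $m$ such rewards. So $I_S\in\mathcal I_m$. If $S$ contains each round independently with probability $p$, the history has law $\mathbb Q$. Therefore some $I_S$ has expected regret at least $m\kappa/256$.

Finally, $\ln(8md)\le4\ln d$ when $m\le d^2$, and $\ln(8md)\le tu\le m/t$ when $m>d^2$. In both cases $m\kappa\ge c\min\{d\sqrt m,\,m\sqrt{d/\ln d}\}$. This concludes the proof. ∎

## 4 Minimax Regret with a Known Number of Noisy Rounds

The instances that force exploration in Theorem 1 may have many more than $m$ noisy rounds. A learner who is promised an instance in $\mathcal I_m$ can ignore them. We show that this promise recovers part of the gap to the informed learner, but not all of it.

**Theorem 2.** *Let $d\ge10^5$ and $2\le m\le d^2$. For every algorithm, there is an instance in $\mathcal I_m$ on which*
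$$\mathbb E\mathcal R^K\ \ge\ c\,\min\big\{K,\ (dm)^{2/3},\ m(d/\ln d)^{1/3}\big\}.$$

The matching algorithm, which we call Repair-OFUL, is Algorithm 1. Its parameters are
$$L=\lceil\log_2K\rceil,\qquad \lambda=K^{-4},\qquad \iota=\ln\frac{8K^5}{\delta},\qquad \eta=\frac1{16\iota^2}\sqrt{\frac d{m+d}},\qquad A=\frac{34\iota}{\eta},$$
and, for $\ell\ge1$,
$$\rho_\ell=\frac{2^{1-\ell}}{50A},\quad U_\ell=100A(m\rho_\ell^2+\iota^2\rho_\ell),\quad \beta_\ell=AU_\ell,\quad w_\ell=\sqrt{8\beta_\ell\rho_\ell},\quad \gamma_\ell=\sqrt{\frac{\beta_\ell}{8m}}.$$
For a set $T$ of rounds, let $V_T=\lambda I+\sum_{s\in T}x_sx_s^\top$. Each layer $\ell\in[L]$ keeps its own copy of three objects, and we usually omit their layer index:

- a *dictionary* $D$ of rounds $s$, each with a label $\tilde r_s$;
- a set $P$ of rounds $s$, each with a prediction $\hat y_s$;
- positive weights $\omega(j)$ for $j\in\{-K,\dots,K\}$.

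The confidence set of layer $\ell$ is
$$\Theta^\ell=\Big\{\theta\in\mathbb B^d:\ \sum_{s\in P}(x_s^\top\theta-\hat y_s)^2\le\beta_\ell\Big\}.$$
Let $D_k$ and $P_k$ be the two sets at the start of round $k$, and let $\pi_k$ be the weights at that time, normalized to sum to one. Define
$$\phi_k(\pm s)=\pm\,x_k^\top V_{D_k}^{-1}x_s\quad\text{for }s\in D_k,\qquad \phi_k(j)=0\quad\text{for all other }j.$$
We write $\phi_k^2$ for the entrywise square.

---

**Algorithm 1: Repair-OFUL**

Initialize $D=P=\emptyset$ and $\omega\equiv1$ in every layer. For $k=1,\dots,K$:

1. Choose $(x_k,\theta_k)$ to maximize $x^\top\theta$ over $\mathcal X_k\times\bigcap_\ell\Theta^\ell$, using $\mathbb B^d$ if the intersection is empty. Set $u_k=x_k^\top\theta_k$.
2. Pull $x_k$ and observe $r_k$. Send the round to layer 1 with label $r_k$.
3. When layer $\ell$ receives the round with label $\tilde r_k$, it does the following.
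   - (a) If $\|x_k\|^2_{V_{D_k}^{-1}}>1$, call the round *uncovered*.
   - (b) Otherwise, if $\langle\pi_k,\phi_k^2\rangle>1/d$, call it *skipped*, and set $\omega(j)\leftarrow\omega(j)\,(1-\rho_\ell\phi_k(j)^2)$ for all $j$.
   - (c) Otherwise, call it *predicted*, add $k$ to $P$, and set
   $$\bar y_k=\sum_{s\in D_k}\phi_k(s)\tilde r_s+U_\ell\langle\pi_k,\phi_k\rangle,\qquad \hat y_k=\mathrm{clip}_{1/2}(\bar y_k),\qquad \omega(j)\leftarrow\frac{\omega(j)}{1-\eta(r_k-\hat y_k)\phi_k(j)}\ \text{ for all }j.$$
   - (d) In all three cases, toss a fresh coin, and with probability $\rho_\ell$ add $k$ to $D$ with label $\tilde r_k$.
   - (e) The round *passes* the layer if it is predicted and $\|x_k\|^2_{V_{P_k}^{-1}}\le\rho_\ell$. If it passes and $\ell<L$, send it to layer $\ell+1$ with label
   $$\mathrm{proj}_{[u_k-w_\ell,\,u_k]}\big(\hat y_k+\mathrm{clip}_{\gamma_\ell}(r_k-\hat y_k)\big).$$

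---

**Theorem 3.** *Let $K\ge2$, $m\ge1$ and $\delta\in(0,1)$. On every instance in $\mathcal I_m$, with probability at least $1-\delta$, Repair-OFUL satisfies*
$$\mathcal R^K\ \le\ c\,\iota^6\big(d^2m(m+d)\big)^{1/3}=\tilde O\big((dm)^{2/3}+d\,m^{1/3}\big).$$

Taking $\delta=1/K$, Theorems 2 and 3 show that the minimax expected regret over $\mathcal I_m$ is $\tilde\Theta(\min\{K,(dm)^{2/3}\})$ for $d\le m\le d^2$.

**Intuition behind the algorithm.** A layer expresses each arm through its dictionary. If all labels were exact, the first term of $\bar y_k$ would essentially equal the mean reward. The weights learn a correction for the label errors, at a cost proportional to the $\ell_1$ norm of those errors.

Step (e) keeps this norm small. In a noiseless round, the new label is exact unless the prediction is off by more than $\gamma_\ell$. In a noisy round, the label error exceeds the prediction error by at most $\gamma_\ell$. So better predictions give better labels, which give better predictions in the next layer.

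### 4.1 Proof of Theorem 2

We use many blocks, of which only one carries a signal. That block is charged for all of its pulls, while the others are charged only for their nonzero rewards. Let
$$B=\Big\lfloor\min\Big\{\frac{d^2}m,\frac d{\ln d}\Big\}^{1/3}\Big\rfloor,\quad t=\Big\lfloor\frac dB\Big\rfloor,\quad p=\frac1B,\quad a=\frac1{20},\quad n=\Big\lfloor\frac m2\Big\rfloor,\quad h=\Big\lceil\frac{4n}B\Big\rceil.$$
Then $B\ge1$ and $t\ge d/(2B)\ge d^{2/3}/2\ge1024$. Moreover,
$$\xi\ge200d/B^3\ge200\ln d\ge16\ln(8n).$$
We also have $\xi t\ge100d^2/B^4\ge100m/B$ and $\xi t\ge40$, so $\xi t\ge50m/B+20\ge20h$. Thus (1) holds.

Place $B$ blocks on disjoint sets of coordinates. The arm set consists of the zero vector and the arms of all open blocks. In addition, all blocks close once $n$ nonzero rewards have been observed in total.

For $b\in[B]$, $\|\vartheta\|_2\le 2a$ and $S\subseteq[K]$, define an instance $I_{b,\vartheta,S}$ as follows.

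- The parameter $\theta^*$ equals $\vartheta$ on block $b$ and zero elsewhere.
- A pull of an arm $v$ in block $b$ pays according to $\nu_{v^\top\vartheta}$.
- A pull of another block in round $k$ pays $\pm\frac12$ with equal probabilities if $k\in S$, and pays $0$ otherwise.

Block $b$ is pulled at most $n$ times. Every noisy pull of another block produces a nonzero reward, so there are at most $n$ of those. Hence $I_{b,\vartheta,S}\in\mathcal I_m$.

Draw $b$ uniformly, draw $\vartheta\sim\Pi$, and put each round in $S$ independently with probability $p$. After averaging over $S$, the blocks other than $b$ pay according to $\nu_0$. So Lemma 2 applies to each $b$, with the same law $\mathbb Q$ under which all blocks pay according to $\nu_0$. The average regret is therefore at least
$$\frac a{16}\sum_{k=1}^K\mathbb E_{\mathbb Q}\big[\text{fraction of blocks open at the start of round }k\big].$$

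Fix $k\le\lceil nB/4\rceil$, so that fewer than $nB/4$ rounds precede round $k$. Under $\mathbb Q$, they contain at most $n/4$ nonzero rewards in expectation, and hence fewer than $n$ with probability at least $\frac34$. On this event, the global closing rule has not been triggered. Also, at most $B/4$ blocks have been pulled $n$ times, and at most $n/h\le B/4$ blocks have seen $h$ nonzero rewards. The expected fraction of open blocks is thus at least $\frac38$.

It follows that some $I_{b,\vartheta,S}$ has expected regret at least $c\min\{K,nB\}$. Since $nB\ge\frac m6\min\{d^2/m,\,d/\ln d\}^{1/3}$, this concludes the proof. ∎

### 4.2 Proof of Theorem 3

Let $f_k=x_k^\top\theta^*$. Within a layer, let $e_k=f_k-\tilde r_k$ be the label error of a received round, and let $z_k=f_k-\hat y_k$ be the prediction error of a predicted round. Let $N_{\rm unc}$ and $N_{\rm skip}$ count the uncovered and skipped rounds so far. Set $w_0=1$.

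We use a simple form of the elliptical potential count lemma; see [14, Lemma 4] and [19, Exercise 19.3]. The four lemmas below are proved in Appendix B.

**Lemma 3.** (Elliptical potential count) *For any $T\subseteq[K]$ and $q\in(0,1]$, at most $2d\iota/q$ rounds $k\in T$ satisfy $\|x_k\|^2_{V_{T\cap[k-1]}^{-1}}>q$.*

The next lemma contains all the probabilistic estimates we need.

**Lemma 4.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which the following hold in every layer $\ell$ at the end of every round.*

(i) $\displaystyle\sum_{k\in D}\min\{|e_k|,w_{\ell-1}\}\le2\rho_\ell\sum_{k\text{ received}}|e_k|+\iota w_{\ell-1}$.

(ii) $N_{\rm unc}\le6d\iota/\rho_\ell$.

(iii) $\displaystyle\ln\omega(j)\ge\eta\sum_{k\in P}z_k\phi_k(j)-13\iota$ *for every* $j$.

(iv) $\displaystyle\ln\sum_j\omega(j)\le\eta\sum_{k\in P}z_k\langle\pi_k,\phi_k\rangle+\frac{2\eta^2}d\sum_{k\in P}(\sigma_k^2+z_k^2)-\frac{\rho_\ell N_{\rm skip}}d+2\iota$.

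Comparing (iii) with (iv) controls the prediction error and the number of skips at once.

**Lemma 5.** (Good labels give good predictions) *On $\mathcal E$, suppose layer $\ell$ satisfies $\sum_{s\in D}|e_s|\le U_\ell$ at the end of a round. Then at that time*
$$\sum_{k\in P}z_k^2\le\beta_\ell\qquad\text{and}\qquad N_{\rm skip}\le17d\iota/\rho_\ell.$$
*In particular, $\theta^*\in\Theta^\ell$.*

**Lemma 6.** (Labels are good) *On $\mathcal E$, every layer $\ell$ satisfies $\sum_{s\in D}|e_s|\le U_\ell$ at the end of every round. Moreover, every round that passes layer $\ell$ has regret at most $w_\ell$.*

We now work on $\mathcal E$ and peel the rounds by the layer at which they stop. A round that reaches layer $\ell$ without passing it is uncovered, skipped, or predicted with $\|x_k\|^2_{V_{P_k}^{-1}}>\rho_\ell$. By Lemma 4(ii), Lemmas 5 and 6, and Lemma 3 with $T=P$, the number of such rounds is at most
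$$(6+17+2)\,d\iota/\rho_\ell=25d\iota/\rho_\ell.$$
At most $K\le1/\rho_{L+1}$ rounds pass all layers. Since $\rho_{\ell+1}=\rho_\ell/2$, Lemma 6 gives
$$\mathcal R^K\le\frac{25d\iota}{\rho_1}+\sum_{\ell=1}^L\frac{50d\iota}{\rho_\ell}\min\{1,w_\ell\}.$$
By definition, $w_\ell\le29A(\sqrt m\,\rho_\ell^{3/2}+\iota\rho_\ell)$. Applying $\min\{1,x\}\le x^{2/3}$ to the first term yields
$$\min\{1,w_\ell\}\le29\rho_\ell\big((A^2m)^{1/3}+A\iota\big).$$
Therefore $\mathcal R^K\le c\,Ld\iota\,\big((A^2m)^{1/3}+A\iota\big)$. Finally, we have $L\le\iota$, $\ A=544\,\iota^3\sqrt{1+m/d}$, and $\sqrt{1+m/d}\le c\,\big(m(1+m/d)\big)^{1/3}$. Substituting these concludes the proof. ∎

## 5 Conclusion

We have shown that hiding the variances in a linear bandit can cost a factor of $\sqrt d$, and that knowing the number of noisy rounds reduces this factor to $d^{1/3}$, up to logarithms. In particular, for $\Lambda\ge d$, the bounds that began with [14, 20] cannot be improved beyond $d\sqrt\Lambda$ by a finer symmetric summary of the variances.

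Several questions remain. First, our bounds are tight only for $m\ge d$. For $m<d$, up to logarithmic factors, the regret lies between $d+m\,d^{1/3}$ and $d\,m^{1/3}$ with the promise, and between $d+m\sqrt d$ and $d\sqrt m$ without it. Here the term $d$ is the usual cost of a noiseless $d$-armed bandit. Second, our lower bounds use adaptive arm sets, and we have not determined the rates for oblivious ones. Finally, it would be interesting to know whether a similar price appears in the linear mixture MDPs studied in [14].

# Appendix

## A Proofs for the Lower Bounds

### A.1 Proof of Lemma 1

*Step 1: the total mass barely decreases.* Fix $0\le s<i$. The density of $\Pi_s$ is proportional to $e^{-t\|\vartheta\|_2^2/(2a^2)}$ times $W_s(\vartheta)\mathbf 1\{\|\vartheta\|_2\le2a\}$. The latter function is log-concave, because each of its factors is a nonnegative affine function restricted to a convex set.

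Let $X=v_{s+1}^\top\vartheta$ with $\vartheta\sim\Pi_s$. Since $v_{s+1}\in\mathcal A_s$, we have $\mathbb EX=0$. Lemma 7 below gives
$$\mathbb EX^2\le a^2/t,\qquad \mathbb P(|X|>p/2)\le2e^{-\xi/8}.\tag{5}$$
On the event $|X|>p/2$, we have $|1+4y_{s+1}X/p|\le4|X|/p$. Using $\mathbb EX=0$, the Cauchy–Schwarz inequality and (1),
$$\frac{Z_{s+1}}{Z_s}=1-\mathbb E\Big[\Big(1+\frac{4y_{s+1}X}p\Big)\mathbf 1\{|X|>p/2\}\Big]\ge1-\sqrt{\frac{32}\xi}\,e^{-\xi/16}\ge1-\frac1{8n}.$$
As $Z_0=1$, it follows that $Z_{i-1}\ge\frac78$, $\ Z_i\ge\frac78$, and $Z_i\ge\frac78Z_{i-1}$.

*Step 2: the pulled arm is poor.* We have $W_i\le2W_{i-1}$. Chebyshev's inequality and (5) with $s=i-1$ give
$$\int W_i\,\mathbf 1\{v_i^\top\vartheta>a/8\}\,d\Pi\le2Z_{i-1}\cdot\frac{64}t\le\frac{Z_{i-1}}8.$$

*Step 3: a good arm exists.* Let $M$ be the orthogonal projection onto the span of $\mathcal A_{i-1}$, which has dimension at least $t-2$. Then $\max_{v\in\mathcal A_{i-1}}v^\top\vartheta=\|M\vartheta\|_2$. Let $E=\{\vartheta:\|M\vartheta\|_2<a/4\}$ and $G=N(0,a^2I/t)$. Markov's inequality gives $\Pi\le\frac43G$, and also
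$$G(E)\le\mathbb P(\chi^2_{t-2}\le t/16)\le e^{t/4}\,\mathbb Ee^{-4\chi^2_{t-2}}=e^{t/4}\,3^{-(t-2)}\le9e^{-4t/5}.$$
Since $v_s\perp g_{s-1}$ for every $s$, we have $\|g_i\|_2^2=\sum_s4y_s^2\|v_s\|_2^2\le h$. The inequality $1+x\le e^x$ gives $W_i(\vartheta)\le\exp(2g_i^\top\vartheta/p)$. By the Cauchy–Schwarz inequality and (1),
$$\int_EW_i\,d\Pi\le\frac43\sqrt{G(E)}\,\Big(\int e^{4g_i^\top\vartheta/p}\,dG\Big)^{1/2}\le4e^{-2t/5}e^{4h/\xi}\le4e^{-t/5}\le\frac18.$$

Combining the three steps, the integral in the lemma is at least
$$Z_i-\frac{Z_{i-1}}8-\frac18\ \ge\ \frac34\cdot\frac78-\frac18\ >\ \frac12.\qquad∎$$

### A.2 Proof of Lemma 2

Fix $k$, and let $W^{(k)}$ be the function $W_i$ built from the block pulls in rounds $1,\dots,k$. The arm sets, the learner's rule and the rewards outside the block depend on the history in the same way for every $\vartheta$. Applying (2) at each block pull shows that
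$$\mathbb E_\vartheta[F]\ge\mathbb E_{\mathbb Q}\big[W^{(k)}(\vartheta)\,F\big]\tag{6}$$
for every nonnegative function $F$ of the first $k$ rounds.

Take $F$ to be the regret of round $k$ under the parameter $\vartheta$. Consider a history, drawn from $\mathbb Q$, in which the block is open at the start of round $k$. If round $k$ is not a pull of the block, append the pair $(v,y)=(0,0)$ to the block's sequence, which does not change $W^{(k)}$.

In either case, Lemma 1 applies to the resulting sequence. On the event in that lemma, some available arm has mean at least $a/4$ and the chosen arm has mean at most $a/8$. Hence $\int W^{(k)}F\,d\Pi\ge a/16$ for this history. Integrating (6) over $\Pi$ and summing over $k$ proves the lemma. ∎

### A.3 Proof of Corollary 1

Since $\bar\sigma_i^2\le\frac14$ and $\bar\Lambda\ge d$, we have $N\ge d$ and $\sum_{i=d}^N\bar\sigma_i^2\ge\frac34\bar\Lambda$. As $\sum_{i=d}^N1/i\le\ln N$, some $m\in\{d,\dots,N\}$ satisfies $m\bar\sigma_m^2\ge3\bar\Lambda/(4\ln N)$.

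Consider the algorithm that multiplies each reward by $2\bar\sigma_m\le1$ and passes it to the given algorithm. Running it on an instance is the same as running the given algorithm on the instance with $\theta^*$ and all rewards scaled by $2\bar\sigma_m$. The two regrets differ by exactly this factor. So the new algorithm has worst-case regret $o(K)$, and Theorem 1 applies to it for large $K$.

Scale the resulting instance by $2\bar\sigma_m$. It has at most $m$ noisy rounds, each with $\sigma_k\le\bar\sigma_m$. On it, the given algorithm has expected regret at least $c\,\bar\sigma_m\,d\sqrt{m/\ln d}\ge c\,d\sqrt{\bar\Lambda}/\ln N$. ∎

### A.4 Miscellaneous Lemmas

**Lemma 7.** *Let $\vartheta\in\mathbb R^t$ have density proportional to $F(\vartheta)e^{-\|\vartheta\|_2^2/(2\tau^2)}$, where $F$ is log-concave with bounded support. For $v\in\mathbb B^t$, let $X=v^\top(\vartheta-\mathbb E\vartheta)$. Then $\mathbb EX^2\le\tau^2$, and $\mathbb P(|X|>u)\le2e^{-u^2/(2\tau^2)}$ for all $u>0$.*

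*Proof.* The variance bound is the Brascamp–Lieb inequality [6, Theorem 5.1]. Tilting the density by $e^{\alpha X}$ preserves its form, so the same bound holds for every tilt. The variance under this tilt is the second derivative of $\alpha\mapsto\ln\mathbb Ee^{\alpha X}$. Hence $\mathbb Ee^{\alpha X}\le e^{\alpha^2\tau^2/2}$, and the tail bound follows by Chernoff's method. ∎

## B Proofs for Repair-OFUL

We first record some properties of the parameters:
$$\eta\le\tfrac12,\qquad \rho_\ell\le\tfrac12,\qquad \eta^2m\le d,\qquad U_1=2m\rho_1+2\iota^2,\qquad U_{\ell+1}\le U_\ell\le4U_{\ell+1}.$$
For $\ell\in[L]$, we also have
$$\beta_\ell\ge U_\ell\ge2^{2-\ell}\ge\frac1K\ge\lambda,\qquad 4\eta U_\ell\le4\eta U_1=\frac{8\eta^2m}{1700\,\iota}+8\eta\iota^2\le d.\tag{7}$$
Call a received round *covered* if it is skipped or predicted. For $s\in D_k$ we have $\|x_s\|_{V_{D_k}^{-1}}\le1$. Hence $|\phi_k(j)|\le1$ in every covered round, and the weights remain positive.

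### B.1 Proof of Lemma 3

Adding the rounds of $T$ in order multiplies the determinant by $1+\|x_k\|^2_{V_{T\cap[k-1]}^{-1}}$ at each step. If $N$ rounds exceed the threshold, then $(1+q)^N\le(1+K/\lambda)^d\le e^{d\iota}$. The claim follows from $\ln(1+q)\ge q/2$. ∎

### B.2 Proof of Lemma 4

Fix a layer and write $\rho=\rho_\ell$. Whether round $k$ reaches the layer, its type there, and the values $\phi_k,\pi_k,\hat y_k$ are determined before $r_k$ is drawn. Its label is determined before the layer's coin is tossed. Each use of Lemma 8 or Ville's inequality below fails with probability at most $e^{-\iota}$.

*(i)* Apply the first inequality of Lemma 8 to $\min\{|e_k|,w_{\ell-1}\}\mathbf 1\{k\text{ is added to }D\}$, conditioning on everything before the coin toss.

*(ii)* By Lemma 3 with $T=D$ and $q=1$, at most $2d\iota$ uncovered rounds are added to $D$. The second inequality of Lemma 8 gives $\rho N_{\rm unc}\le4d\iota+2\iota\le6d\iota$.

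*(iii)* Fix $s\in[K]$. Once $s\in D$, the quantity $x_s^\top V_D^{-1}x_s$ lies in $[0,1]$ and never increases. When a later covered round $k$ is added to $D$, the Sherman–Morrison formula shows that it decreases by
$$\frac{\phi_k(s)^2}{1+\|x_k\|^2_{V_{D_k}^{-1}}}\ge\frac{\phi_k(s)^2}2.$$
So the sum of $\phi_k(s)^2$ over the covered rounds added to $D$ is at most $2$. This is also true if $s$ never enters $D$, since then $\phi_k(s)=0$. The second inequality of Lemma 8 gives
$$\rho\sum_{k\text{ covered}}\phi_k(s)^2\le4+2\iota\le6\iota.$$
Since $\ln(1-x)\ge-2x$ on $[0,\frac12]$, the skipped rounds decrease each $\ln\omega(j)$ by at most $12\iota$ in total.

In a predicted round, $r_k-\hat y_k\in[-1,1]$ has conditional mean $z_k$ and conditional second moment $\sigma_k^2+z_k^2$. As $(1-x)e^x\le1$, the process
$$\prod_{k\in P}\big(1-\eta(r_k-\hat y_k)\phi_k(j)\big)\,e^{\eta z_k\phi_k(j)}$$
is a nonnegative supermartingale. By Ville's inequality, it stays below $e^\iota$. Thus the predicted rounds contribute at least $\eta\sum_{k\in P}z_k\phi_k(j)-\iota$ to $\ln\omega(j)$, which proves (iii).

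*(iv)* Let $\Omega=\sum_j\omega(j)$. A skipped round multiplies $\Omega$ by $1-\rho\langle\pi_k,\phi_k^2\rangle\le e^{-\rho/d}$. We have $(1-x)^{-1}\le1+x+2x^2$ for $|x|\le\frac12$, and $\langle\pi_k,\phi_k^2\rangle\le1/d$ in a predicted round. So a predicted round multiplies $\Omega$ by at most
$$1+\eta(r_k-\hat y_k)\langle\pi_k,\phi_k\rangle+\frac{2\eta^2}d(r_k-\hat y_k)^2.$$
It follows that
$$\frac{\Omega}{2K+1}\exp\Big(\frac{\rho N_{\rm skip}}d-\eta\sum_{k\in P}z_k\langle\pi_k,\phi_k\rangle-\frac{2\eta^2}d\sum_{k\in P}(\sigma_k^2+z_k^2)\Big)$$
is a nonnegative supermartingale that starts at $1$. Ville's inequality and $\ln(2K+1)\le\iota$ give (iv).

We used $3K+4\le5K$ events in each of the $L\le K$ layers. The total failure probability is at most $5K^2e^{-\iota}\le\delta$. ∎

### B.3 Proof of Lemma 5

Write $U=U_\ell$, $\rho=\rho_\ell$ and $Y=\sum_{k\in P}z_k^2$. We combine parts (iii) and (iv) of Lemma 4. Since $\sum_k\sigma_k^2\le m/4$, $\ \eta^2m\le d$, and $4\eta U\le d$ by (7), every $j$ satisfies
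$$\eta\sum_{k\in P}z_k\big(\phi_k(j)-\langle\pi_k,\phi_k\rangle\big)+\frac{\rho N_{\rm skip}}d\ \le\ 16\iota+\frac{\eta}{2U}Y.\tag{8}$$

For $s\in D$, let $q(s)=\max\{e_s,0\}/U$ and $q(-s)=\max\{-e_s,0\}/U$. By hypothesis, these numbers sum to at most $1$. Put the remaining mass on $j=0$ to obtain a probability vector $q$. Since $\phi_k(\pm s)=0$ for $s\notin D_k$, every $k\in P$ satisfies $U\langle q,\phi_k\rangle=\sum_{s\in D_k}\phi_k(s)e_s$. Consequently,
$$U\langle q-\pi_k,\phi_k\rangle=\sum_{s\in D_k}\phi_k(s)f_s-\bar y_k=x_k^\top V_{D_k}^{-1}(V_{D_k}-\lambda I)\theta^*-\bar y_k=f_k-\bar y_k-\lambda x_k^\top V_{D_k}^{-1}\theta^*.$$
The round is covered, so the last term has absolute value at most $\lambda\|\theta^*\|_{V_{D_k}^{-1}}\le\sqrt\lambda=K^{-2}$.

Next, $\hat y_k$ is the projection of $\bar y_k$ onto $[-\frac12,\frac12]$, and this interval contains $f_k$. Hence $z_k(f_k-\bar y_k)\ge z_k^2$ and $|z_k|\le1$. Inequality (8) holds for all $j$ simultaneously, so we may average it over $j\sim q$ to get
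$$\frac\eta U\Big(Y-\frac1K\Big)+\frac{\rho N_{\rm skip}}d\le16\iota+\frac\eta{2U}Y.$$
As $U\ge1/K$, this gives $\frac{\eta}{2U}Y+\frac{\rho}{d}N_{\rm skip}\le17\iota$. Both terms are nonnegative, so $Y\le34\iota U/\eta=\beta_\ell$ and $N_{\rm skip}\le17d\iota/\rho$. ∎

### B.4 Proof of Lemma 6

We use induction on the round. Suppose the bound on the labels holds in all layers at the end of every round before $k'$. By Lemma 5, $\theta^*\in\bigcap_\ell\Theta^\ell$ at the start of every round $k\le k'$. Optimism then gives $u_k\ge\max_{x\in\mathcal X_k}x^\top\theta^*\ge f_k$.

Suppose such a round $k$ passes layer $\ell$. Both $\theta_k$ and $\theta^*$ lie in $\Theta^\ell$, so $\|\theta_k-\theta^*\|^2_{V_{P_k}}\le4\beta_\ell+4\lambda\le8\beta_\ell$. Therefore
$$0\le u_k-f_k\le\|x_k\|_{V_{P_k}^{-1}}\,\|\theta_k-\theta^*\|_{V_{P_k}}\le w_\ell.\tag{9}$$
This bounds the regret of the round by $w_\ell$. It remains to prove the bound on the labels at the end of round $k'$, which we do by induction on $\ell$.

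In layer 1, the label is $r_k$. So $|e_k|\le1=w_0$, and $e_k=0$ in noiseless rounds. Lemma 4(i) gives $\sum_{s\in D}|e_s|\le2\rho_1m+\iota\le U_1$.

Now let $\ell\ge2$. Write $\gamma=\gamma_{\ell-1}$, and let $z_k$ be the prediction error in layer $\ell-1$. Every round $k\le k'$ received by layer $\ell$ has passed layer $\ell-1$. By (9), the interval $[u_k-w_{\ell-1},u_k]$ contains $f_k$. Hence $|e_k|\le w_{\ell-1}$, and the projection in step (e) does not increase the label error. There are two cases.

- If round $k$ is noiseless, then $r_k-\hat y_k=z_k$, so $|e_k|\le\max\{|z_k|-\gamma,0\}\le z_k^2/(4\gamma)$.
- If round $k$ is noisy, then $|e_k|\le|z_k|+\gamma\le z_k^2/(4\gamma)+2\gamma$.

By the induction hypothesis and Lemma 5 for layer $\ell-1$, the sum of the $z_k^2$ is at most $\beta_{\ell-1}$. At most $m$ rounds are noisy, so
$$\sum_{k\text{ received}}|e_k|\le\frac{\beta_{\ell-1}}{4\gamma}+2m\gamma=\sqrt{2m\beta_{\ell-1}}.$$
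We substitute this into Lemma 4(i). Using $\rho_{\ell-1}=2\rho_\ell$, $\ \beta_{\ell-1}\le4\beta_\ell$ and the Cauchy–Schwarz inequality,
$$\sum_{s\in D}|e_s|\le\sqrt{8\beta_{\ell-1}}\,\big(\rho_\ell\sqrt m+\iota\sqrt{2\rho_\ell}\big)\le\sqrt{32\beta_\ell}\,\sqrt{3(m\rho_\ell^2+\iota^2\rho_\ell)}=\sqrt{\tfrac{96}{100}}\;U_\ell\le U_\ell.$$
This completes both inductions. ∎

### B.5 Miscellaneous Lemmas

Ville's inequality states that a nonnegative supermartingale starting at $1$ ever reaches $e^\iota$ with probability at most $e^{-\iota}$. It implies the following standard bounds.

**Lemma 8.** *Let $X_1,X_2,\ldots\in[0,b]$ be adapted to a filtration $(\mathcal G_k)$, and let $\mu_k=\mathbb E[X_k\mid\mathcal G_{k-1}]$. Each of the following holds for all $k$ simultaneously with probability at least $1-e^{-\iota}$:*
$$\sum_{s\le k}X_s\le2\sum_{s\le k}\mu_s+b\iota,\qquad\qquad \sum_{s\le k}\mu_s\le2\sum_{s\le k}X_s+2b\iota.$$

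*Proof.* By scaling, assume $b=1$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp\big(\sum_{s\le k}(X_s-2\mu_s)\big)$ and $\exp\big(\sum_{s\le k}(\mu_s/2-X_s)\big)$ are nonnegative supermartingales, and Ville's inequality applies. ∎

## C Comparison with He and Gu

He and Gu [11] prove that every variance sequence with $\Lambda\ge1+384d^2$ forces expected regret $\Omega(d\sqrt\Lambda/\log K)$, even when the sequence is revealed in advance. They remark that a condition of this order may be necessary. Proposition 1 confirms this for revealed variances, since $m\ll d^2$ noisy rounds cost only $O(m+d)$.

Corollary 1 shows that the threshold falls from $d^2$ to $d$ for algorithms that do not see the variances and have sublinear regret on every instance. Their hard instances come from the classical hypercube construction, which stays hard when the variances are revealed. Such instances cannot separate the two kinds of learners. Our instances for $m\ll d^2$ become easy as soon as the noisy rounds are identified.
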